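\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathbf D}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A Kalman condition at infinity]{A Kalman condition at infinity for semilinear degenerate parabolic systems with few controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ one-dimensional, possibly degenerate, parabolic equations with $m$ distributed controls and a globally Lipschitz reaction term $F$. The diffusion matrix is constant and coercive, with Jordan blocks of size at most four. We give a necessary and sufficient condition for global approximate controllability in every time in two cases: when the even part of $F$ is bounded, and when $F$ is arbitrary and the diffusion matrix is scalar. The second result also holds for the Laplacian in any dimension. The condition is of Kalman type and involves only the behaviour of $F$ at infinity. If the linearization at the origin is controllable and the remainder is $O(|y|^{1+\alpha})$, the same condition characterizes global null controllability in every time. For a $2\times2$ system outside these two cases, we show that controllability depends on the first eigenvalue of the control region. In particular, Kalman's condition at every frozen state is not sufficient.
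\end{abstract}

\maketitle

\section{Introduction and main results}

The subject of this paper is the controllability, for data of any size, of the semilinear system
\begin{equation}\label{syst}
\left\lbrace\begin{array}{ll}
\partial_tY=\D\M Y+F(Y)+Bv\one_\omega&\text{in }Q=(0,T)\times(0,1),\\
\mathbf CY=0&\text{on }(0,T)\times\{0,1\},\\
Y(0)=Y_0&\text{in }(0,1).
\end{array}\right.
\end{equation}
The control $v\in L^2((0,T)\times\omega)^m$ acts on a nonempty open set $\omega\subset(0,1)$ through a real $n\times m$ matrix $B$. The operator $\M y=(ay_x)_x$ is applied to each component. We always make the following assumptions.
\begin{itemize}
\item The real $n\times n$ matrix $\D$ satisfies $\D\xi\cdot\xi\geqslant\alpha_0|\xi|^2$ on $\R^n$, with $\alpha_0>0$.
\item The map $F:\R^n\to\R^n$ is globally Lipschitz, with constant $L$, and $F(0)=0$.
\item The coefficient $a\in\mathcal C([0,1])\cap\mathcal C^1((0,1])$ is positive on $(0,1]$ and satisfies $xa'\leqslant Ka$. Moreover, one of the following holds:
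\begin{itemize}
\item[(WD)] $K\in[0,1)$, and $\mathbf CY=0$ means $Y(0)=Y(1)=0$. The case $a\equiv1$ is allowed.
\item[(SD)] $K\in[1,2)$, $a\in\mathcal C^1([0,1])$, $a(0)=0$, and $\mathbf CY=0$ means $(aY_x)(0)=Y(1)=0$.
\end{itemize}
\end{itemize}
The matrix $\D$ need not be diagonalizable and may have complex eigenvalues. For the positive results we require, as in \cite{FGT}, that
\begin{equation}\label{J}
\text{the Jordan blocks of $\D$ have size at most }4.
\end{equation}

Let $\HH=L^2(0,1)^n$, and let $\mathcal R_T(Y_0)$ be the closure in $\HH$ of the set of final states $Y(T)$ of \eqref{syst}. At time $T$, the system is called \emph{approximately controllable} if $\mathcal R_T(Y_0)=\HH$ for all $Y_0\in\HH$, and \emph{approximately null controllable} if $0\in\mathcal R_T(Y_0)$ for all $Y_0\in\HH$. It is called \emph{null controllable} if for every $Y_0\in\HH$ some control gives $Y(T)=0$. We write $0<\lambda_1<\lambda_2<\cdots$ for the eigenvalues of $-\M$, and $[A|B]=(A^{n-1}B|\cdots|AB|B)$.

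When $F(y)=Ay$ is linear, controllability is governed by the Kalman condition
\begin{equation}\label{kalman}
\rank[\lambda_i\D-A|B]=n\qquad\forall i\geqslant1.
\end{equation}
For nondegenerate operators this is due to Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG} when $\D$ is diagonalizable, to Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT} under \eqref{J}, and to Lissy and Zuazua \cite{LiZ} in general. Recent extensions treat measurable control sets \cite{CL} and time-dependent matrices \cite{ALL}. Degenerate systems are studied in \cite{FM,AFM}.

Much less is known for nonlinear $F$ and $m<n$. The fixed point method leads to linear systems whose coupling depends on $(t,x)$, and \eqref{kalman} says nothing about those. Apart from bounded perturbations of linear systems, the global results known to us need a cascade structure. The couplings are then either bounded away from zero \cite{ABD,GT} or odd powers \cite{CG,LB}. For local results with power couplings, see \cite{CGR,LBT}.

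A general answer was proposed by Ait Ben Hassi, Fadili and Maniar \cite[Section 6]{AFM}, whose paper is our starting point. They state that \eqref{syst} is null controllable if $F\in\mathcal C^1$ and
\begin{equation}\label{frozen}
\rank[\lambda_i\D-A_y|B]=n\quad\forall i\geqslant1,\ \forall y\in\R^n,\qquad\text{where }A_y=\int_0^1F'(sy)\,ds.
\end{equation}
Their argument applies an observability inequality for constant matrices to the variable matrix $A_{Y(t,x)}$. We shall see that \eqref{frozen} is neither necessary nor sufficient. Our aim is to find the condition that should replace it.

That condition does not change when a bounded map is added to $F$. The origin plays a role only in the passage from approximate to exact null controllability, for which we assume that
\begin{equation}\label{origin}
|F(y)-A_0y|\leqslant C|y|^{1+\alpha}\ \text{ near }0,\qquad\rank[\lambda_i\D-A_0|B]=n\quad\forall i\geqslant1,
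\end{equation}
for some matrix $A_0$ and some $\alpha>0$.

Call a pair of real matrices $(A,\widetilde B)$ a \emph{linear envelope} of \eqref{syst} if $\Ran B\subset\Ran\widetilde B$ and
\[
\operatorname{dist}\big(F(y)-Ay,\Ran\widetilde B\big)\ \text{ is bounded for $y$ in the subspace }\ \sum_{\lambda\in\R}\Ran[\lambda\D-A|\widetilde B].
\]
In Section \ref{sec:main} we construct, in finitely many steps and from $\D$, $F$ and $B$ alone, a particular envelope $(A_\infty,B_\infty)$.

\begin{theorem}\label{th1}
Assume \eqref{J}, and that $F(y)+F(-y)$ is bounded on $\R^n$. The following are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{syst} is approximately controllable at every time $T>0$.
\item[(ii)] System \eqref{syst} is approximately null controllable at every time $T>0$.
\item[(iii)] Every linear envelope satisfies $\rank[\lambda_i\D-A|\widetilde B]=n$ for all $i\geqslant1$.
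\item[(iv)] $\rank[\lambda_i\D-A_\infty|B_\infty]=n$ for all $i\geqslant1$.
\end{enumerate}
If these properties fail, there is no time at which \eqref{syst} is approximately controllable. If \eqref{origin} holds, they are equivalent to null controllability at every time $T>0$.
\end{theorem}

If $F(y)-Ay$ is bounded, then (iv) is \eqref{kalman}. In general, the directions in which $F$ departs unboundedly from every linear map behave as additional controls.

Without symmetry, one-sided bounds on $F$ become obstructions. To record them, set
\begin{equation}\label{flag}
V_0=\Ran B,\qquad V_{j+1}=\Big\{\ell\in V_j^\perp:\ \inf_{y\in V_j}\ell\cdot F(y)>-\infty\Big\}^\perp .
\end{equation}
These subspaces of $\R^n$ increase, and $V_{n+1}=V_n$. For $F(y)=Ay$ one finds $V_n=\Ran[A|B]$.

\begin{theorem}\label{th2}
Let $\D=dI$ with $d>0$. More generally, let $\D$ satisfy \eqref{J}, leave every $V_j$ invariant, and induce on $\R^n/V_n$ a map that is diagonalizable over $\R$. Then properties {\rm(i)} and {\rm(ii)} above are both equivalent to
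\[
V_n=\R^n .
\]
If \eqref{origin} holds, so is null controllability at every time $T>0$. The same is true when $\M$ is replaced by the Dirichlet Laplacian of a smooth, bounded, connected open set in any dimension.
\end{theorem}

For example, let $\D$ be diagonal and $B=e_1$, and let $F_k$ depend only on $y_{k-1},\dots,y_n$ for $k\geqslant2$. Then \eqref{syst} is approximately controllable at every time if and only if each function $s\mapsto F_k(se_{k-1})$, $2\leqslant k\leqslant n$, maps $\R$ onto $\R$. No sign condition on its derivative is needed. In particular, $\D=I$ and $F(y)=(0,y_1+5\sin y_1)$ give a null controllable system that violates \eqref{frozen}. Surjectivity conditions of this kind are known for triangular ordinary differential equations \cite{KP}.

Neither criterion involves $\omega$. The next result shows that no criterion with this feature can cover all $\D$ and all $F$. For $\mu\in\R$ and $\kappa>0$, consider the non-diagonalizable system
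\begin{equation}\label{example}
\partial_ty=\M y+v\one_\omega,\qquad\partial_tz=\M z+\M y+\mu y+\kappa\big(\sqrt{1+y^2}-1\big),
\end{equation}
with the boundary conditions of \eqref{syst}.

\begin{theorem}\label{th3}
Let $\omega$ be an interval with $\overline\omega\subset(0,1)$, and let $\lambda_\omega$ be the first Dirichlet eigenvalue of $-\M$ on $\omega$.
\begin{enumerate}
\item[(a)] If $\lambda_\omega<\mu-\kappa$, then \eqref{example} is approximately controllable at every time. If moreover $\mu\notin\{\lambda_i:i\geqslant1\}$, it is null controllable at every time.
\item[(b)] If $\lambda_\omega>\mu-\kappa$, then \eqref{example} is not approximately null controllable when $T$ is small.
\end{enumerate}
\end{theorem}

For \eqref{example}, the determinant of the matrix in \eqref{frozen} is $\pm(\lambda_i-c_y)$, where $|c_y-\mu|<\kappa$. So \eqref{frozen} holds, even uniformly, when $[\mu-\kappa,\mu+\kappa]$ contains no eigenvalue. Since (b) applies to all short intervals, \cite[Theorem 6.4]{AFM} does not hold as stated.

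The proofs rest on one observation. Because $F$ is Lipschitz, the effect of a large control acting for a short time is almost independent of the current state. Such controls therefore produce translations, and the Hahn--Banach theorem tells us which lines of translations are available (Proposition \ref{barrier}). The idea of enlarging the set of controls by scaling and convexification comes from Jurdjevic and Kupka \cite{JK} and Agrachev and Sarychev \cite{AS}; see also \cite{GHM}. Those works use the leading term of a polynomial nonlinearity. Here $F$ need not have a leading term, and duality takes its place.

We do not know whether \eqref{J} can be removed from Theorems \ref{th1} and \ref{th2}. We use it only for unique continuation. We prove Theorem \ref{th1} in one space dimension only.

Section 2 fixes the functional setting. Section 3 gives a spectral inequality and a Carleman estimate for a single equation, and deduces unique continuation. Section 4 contains the enlargement of the set of controls, the fixed point argument and the local result. Theorems \ref{th1} and \ref{th2} are proved in Section 5, and Theorem \ref{th3} in Section 6. The letters $c$ and $C$ stand for positive constants that need not be the same at each occurrence.

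\section{Wellposedness of the problem}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $\HH$. If $E\subset\R^n$ is a subspace, we regard $L^2(\omega;E)$ as a subspace of $\HH$ through extension by zero.

Let $H^1_a$ consist of the functions $u\in L^2(0,1)$ that are locally absolutely continuous on $(0,1]$ and satisfy $\sqrt a\,u_x\in L^2(0,1)$ and $u(1)=0$, and also $u(0)=0$ in case (WD). The operator $-\M$ is associated with the form $\int_0^1au_x^2$ on $H_a^1$. It is self-adjoint and positive, with compact resolvent, and $e^{t\M}$ preserves positivity; see \cite{CMP,ACF}. We fix an orthonormal basis of eigenfunctions $\mathbf w_i$, with $\mathbf w_1>0$.

The function $a(x)/x^K$ is nonincreasing, and $|u(x)|^2\leqslant\int_x^1a^{-1}\int_0^1au_x^2$ for $u\in H^1_a$. Since $K<2$, it follows that
\begin{equation}\label{embed}
a(x)\geqslant a(1)x^K,\qquad H^1_a\hookrightarrow L^{p_0}(0,1)\quad\text{for some }p_0>2.
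\end{equation}
We also use finite speed of propagation for the wave equation. With $c_0=\max\sqrt a$,
\begin{equation}\label{speed}
\supp\big(\cos(t\sqrt{-\M})f\big)\subset\supp f+[-c_0|t|,c_0|t|].
\end{equation}

The operator $S(t)=e^{t\D\M}$ acts on the $i$-th Fourier coefficient by $e^{-t\lambda_i\D}$, so it is a contraction of $\HH$. Put $(S*h)(t)=\int_0^tS(t-s)h(s)\,ds$. The energy estimates show that $h\mapsto S*h$ is bounded from $L^2(0,T;\HH)$ into
\[
H^1(0,T;\HH)\cap L^2(0,T;D(\M)^n)\cap\mathcal C([0,T];(H^1_a)^n).
\]
By Ascoli's theorem,
\begin{equation}\label{compact}
h\mapsto S*h\ \text{ is compact from }L^2(0,T;\HH)\text{ into }\mathcal C([0,T];\HH).
\end{equation}

\begin{proposition}
For $Y_0\in\HH$ and $h\in L^2(0,T;\HH)$, the equation $\partial_tY=\D\M Y+F(Y)+h$ has a unique mild solution $Y(\cdot\,;Y_0,h)\in\mathcal C([0,T];\HH)$ starting from $Y_0$. For $0\leqslant t\leqslant T$,
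\begin{gather}
\|Y(t;Y_0,h)-Y(t;\widetilde Y_0,\widetilde h)\|\leqslant e^{Lt}\Big(\|Y_0-\widetilde Y_0\|+\sup_{[0,t]}\|S*(h-\widetilde h)\|\Big),\label{stab}\\
\|Y(t;Y_0,h)-Y(t;0,h)-S(t)Y_0\|\leqslant Lte^{Lt}\|Y_0\|.\label{transl}
\end{gather}
\end{proposition}

\begin{proof}
Picard iteration solves $Y=S(\cdot)Y_0+S*(F(Y)+h)$, and Gronwall's lemma gives \eqref{stab}. The left side of \eqref{transl} is at most $L\int_0^t\|Y(s;Y_0,h)-Y(s;0,h)\|\,ds$, which we bound by \eqref{stab}.
\end{proof}

The important feature of \eqref{transl} is that its right side does not depend on $h$.

\section{Spectral and Carleman estimates for one equation}

In this section and the next, $\omega$ is an interval with $\overline\omega\subset(0,1)$. This is no restriction for the positive results.

For $a(x)=x^K$ the following inequality is due to Buffe, Phung and Slimani \cite{BPS}. We give a proof for our class of coefficients.

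\begin{proposition}\label{spectral}
There is $C>0$ such that $\|u\|_{L^2(0,1)}\leqslant e^{C\sqrt\Lambda}\|u\|_{L^2(\omega)}$ for all $\Lambda\geqslant1$ and all $u\in\operatorname{span}\{\mathbf w_i:\lambda_i\leqslant\Lambda\}$.
\end{proposition}

\begin{proof}
Let $\|u\|_{L^2(0,1)}=1$, and fix an interval $\omega'\Subset\omega$ and a point $x_0\in\omega'$. The entire function $U(t)=\cos(t\sqrt{-\M})u$ has norm at most $e^{2\sqrt\Lambda}$ on the disc $|t|\leqslant2$. By \eqref{speed}, $\|U(t)\|_{L^2(\omega')}\leqslant\|u\|_{L^2(\omega)}$ on a fixed real interval around $0$. The two-constants theorem gives $\vartheta\in(0,1)$, independent of $u$ and $\Lambda$, such that
\[
\|U(t)\|_{L^2(\omega')}\leqslant\varepsilon:=e^{2\sqrt\Lambda}\|u\|_{L^2(\omega)}^\vartheta\qquad\text{for }|t|\leqslant1.
\]
Cauchy's estimates then yield $\|\M^ku\|_{L^2(\omega')}\leqslant(2k)!\,\varepsilon$ for all $k$.

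Every $f\in D(\M)$ satisfies
\begin{equation}\label{volterra}
f=f(x_0)+(af_x)(x_0)\int_{x_0}^x\frac{dy}{a(y)}+\mathcal I\M f,\qquad\mathcal Ig(x)=\int_{x_0}^x\frac1{a(y)}\int_{x_0}^yg(s)\,ds\,dy.
\end{equation}
Since $\int_0^1x/a<\infty$, the first two terms have $L^1(0,1)$ norm at most $C(\|f\|_{L^2(\omega')}+\|\M f\|_{L^2(\omega')})$.

On $(0,x_0)$, the adjoint of $\mathcal I$ is the positive operator $g\mapsto\int_0^xa(y)^{-1}\int_0^yg(s)\,ds\,dy$. By \eqref{embed}, for $\beta\geqslant0$ it maps $x^\beta$ to a function bounded by
\[
\frac{Cx^{\beta+2-K}}{(\beta+1)(\beta+2-K)}.
\]
On $(x_0,1)$ the function $1/a$ is bounded. Hence $\mathcal I^k$ has norm at most $C^k/k!^2$ on $L^1(0,1)$. Iterating \eqref{volterra} $N$ times, we get
\[
\|u\|_{L^1}\leqslant\sum_{k<N}\frac{C^{k+1}(2k+2)!}{k!^2}\,\varepsilon+\frac{C^N\Lambda^N}{N!^2}\leqslant C_1^N\varepsilon+\Big(\frac{C_1\Lambda}{N^2}\Big)^N.
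\]
On the other hand $\|u\|_{L^{p_0}}\leqslant C\sqrt\Lambda$, so H\"older's inequality gives $\|u\|_{L^1}\geqslant c\Lambda^{-C}$. Take $N=\lceil C_2\sqrt\Lambda\rceil$ with $C_2$ large. The last term above is then absorbed, and $\varepsilon\geqslant e^{-C\sqrt\Lambda}$.
\end{proof}

\begin{proposition}\label{carleman}
Let $\re\rho>0$, $\delta>0$, $b\in L^\infty(0,2\delta)$ and $\eta\in\mathcal C^1([0,T];\R)$. Put
\[
\Phi(s)=s+\frac{s^2}{4\delta},\qquad\|w\|_\tau=\big\|e^{\tau(\Phi(s)+\eta(t))}w\big\|_{L^2}.
\]
For all large $\tau$, and all $w$ compactly supported in $(0,T)\times(0,2\delta)$ with $w_t,w_{ss}\in L^2$,
\begin{equation}\label{carl}
\tau^2\|w\|_\tau+\tau\|w_s\|_\tau+\|w_t\|_\tau\leqslant C\sqrt{\delta\tau}\,\|w_{ss}+bw_s+\rho w_t\|_\tau .
\end{equation}
The constant $C$ depends only on $\rho$.
\end{proposition}

\begin{proof}
Assume first that $b=\eta=0$, and let $\delta\tau\geqslant1$. The Fourier transform in $t$, with dual variable $\sigma$, turns the operator into $(\partial_s+k)(\partial_s-k)$, where $k^2=-i\rho\sigma$. Since $\re\rho>0$, we can choose $k$ with $\re k\geqslant c|k|$. For $f\in H^1_0(0,2\delta)$, an integration by parts gives
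\[
\int e^{2\tau\Phi}|f'\mp kf|^2\,ds\geqslant\int e^{2\tau\Phi}\Big((\tau\Phi'\pm\re k)^2+\frac\tau{2\delta}\Big)|f|^2\,ds .
\]
Here $1\leqslant\Phi'\leqslant2$. With the upper sign, the bracket is at least $c(\tau+|k|)^2$, so the left side also controls $\int e^{2\tau\Phi}|f'|^2$. With the lower sign, the bracket is at least $c(\tau+|k|)^2/(\delta\tau)$; to see this, separate the cases $\re k\leqslant4\tau$ and $\re k>4\tau$. We combine the two bounds, use $|k|^2=|\rho\sigma|$ and integrate in $\sigma$. This gives \eqref{carl}.

In general, apply this case to $e^{\tau\eta}w$. The additional terms are $O(\tau^{1/2}\|w_s\|_\tau+\tau^{3/2}\|w\|_\tau)$, and they are absorbed for large $\tau$.
\end{proof}

We deduce a local form of the unique continuation property of \cite{FGT}. The count of powers leading to \eqref{J} is theirs.

\begin{proposition}\label{uc}
Assume \eqref{J}. Let $\varphi,\varphi_t,\varphi_x,\varphi_{xx}\in L^2_{\rm loc}(Q)^n$, and suppose that $|\varphi_t+\D^*\M\varphi|\leqslant M|\varphi|$ for some constant $M$. If $\varphi=0$ in $(0,T)\times\omega$, then $\varphi=0$ in $Q$.
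\end{proposition}

\begin{proof}
In a variable $s=\pm\int a^{-1/2}dx$ we have $\M=\partial_s^2+b\partial_s$ with $b$ continuous. Suppose that $0\leqslant s\leqslant2\delta$ describes a compact subinterval of $(0,1)$, and that $\varphi=0$ for $\delta<s<2\delta$. It suffices to show that $\varphi=0$ for $\delta/2<s<\delta$, provided that $\delta\leqslant\delta_0(\D,M)$.

Let $\mathsf H=\M+(\D^*)^{-1}\partial_t$. In a Jordan basis of $(\D^*)^{-1}$, the components of $\mathsf Hw$ in one block are $\M w_j+\rho\,\partial_tw_j+\partial_tw_{j+1}$, where $\re\rho>0$ and the last term is absent from the last row. We apply \eqref{carl} from the last row to the first, that is, at most four times. This gives $\tau^2\|w\|_\tau\leqslant C(\delta\tau)^2\|\mathsf Hw\|_\tau$, or
\[
\|w\|_\tau\leqslant C\delta^2\|\mathsf Hw\|_\tau,\qquad C=C(\D).
\]

Fix $0<t_1<t_2<T$. Choose $\eta\leqslant0$ equal to $0$ on $[t_1,t_2]$, and $\chi_1\in\mathcal C_c^\infty(0,T)$, in such a way that $\eta\leqslant-2\delta$ wherever $\chi_1\neq1$. Let $\chi_0$ be smooth, zero near $s=0$ and equal to $1$ for $s\geqslant\delta/4$. Take $w=\chi_0\chi_1\varphi$. On the support of $[\mathsf H,\chi_0\chi_1]\varphi$ we have $\Phi+\eta\leqslant\Phi(\delta/4)$. If $\delta^2M$ is small, the term $\chi_0\chi_1\mathsf H\varphi$ is absorbed, and $\|w\|_\tau=O(e^{\tau\Phi(\delta/4)})$. Letting $\tau\to\infty$ gives $\varphi=0$ on $(t_1,t_2)\times(\delta/2,\delta)$.
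\end{proof}

\section{Some useful results}

\subsection{Jumps and barriers}
We call $g\in\HH$ a \emph{jump} if there are times $\tau_k>0$ tending to $0$ and controls $v_k$ such that $Y(\tau_k;0,Bv_k\one_\omega)\to g$. By \eqref{transl}, we then have
\begin{equation}\label{jump}
Y(\tau_k;Y_0,Bv_k\one_\omega)\to Y_0+g\qquad\text{for every }Y_0\in\HH.
\end{equation}
The set of jumps is closed, and by \eqref{jump} it is stable under addition. Hence
\[
\V=\{g\in\HH:\ sg\text{ is a jump for every }s\in\R\}
\]
is a closed linear subspace of $\HH$. It contains $L^2(\omega;\Ran B)$, because \eqref{stab} and Duhamel's formula give $Y(\tau;0,g/\tau)=\tau^{-1}\int_0^\tau S(t)g\,dt+O(\tau)$.

Elements of $\V$ can be used as if they were controls.

\begin{lemma}\label{virtual}
If $h\in L^2(0,T;\V)$, then $Y(T;Y_0,h)\in\mathcal R_T(Y_0)$.
\end{lemma}

\begin{proof}
By \eqref{stab}, $Y_1\in\mathcal R_t(Y_0)$ implies $\mathcal R_s(Y_1)\subset\mathcal R_{t+s}(Y_0)$. Step functions are dense in $L^2(0,T;\V)$, so we may assume that $h$ is constant.

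If $g$ is a jump and $t>0$, then $Y(t;Y_0+g,0)\in\mathcal R_t(Y_0)$: use \eqref{jump}, followed by free evolution on $(\tau_k,t)$. Let $Y^N$ start from $Y_0$ and evolve freely, except that $Th/N$ is added to it at each time $t_k=kT/N$, $0\leqslant k<N$. Then $Y^N(T)\in\mathcal R_T(Y_0)$, and
\[
Y^N(t)=S(t)Y_0+(S*F(Y^N))(t)+\frac TN\sum_{t_k<t}S(t-t_k)h .
\]
The last term tends to $S*h$ uniformly on $[0,T]$. By Gronwall's lemma, $Y^N(T)\to Y(T;Y_0,h)$.
\end{proof}

For $u\in D(\M)^n$ put $X(u)=\D\M u+F(u)$. We call $\psi\in\HH$ a \emph{barrier} if
\[
\psi\perp\V\qquad\text{and}\qquad\inf\big\{\langle\psi,X(u)\rangle:\ u\in\V\cap D(\M)^n\big\}>-\infty .
\]
The next proposition is the key to all three theorems.

\begin{proposition}\label{barrier}
If $g\in\HH$ is orthogonal to every barrier, then $g\in\V$.
\end{proposition}

\begin{proof}
The hypothesis passes to the multiples of $g$, so it suffices to show that $g$ is a jump.

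Let $\Gamma$ be the closed convex hull of $X(\V\cap D(\M)^n)+\V$. It contains $0$. If $sg\notin\Gamma$ for some $s\in\R$, the Hahn--Banach theorem gives $\psi$ with
\[
\langle\psi,sg\rangle<\inf_\Gamma\langle\psi,\cdot\rangle\leqslant0.
\]
Such a $\psi$ is a barrier that is not orthogonal to $g$. Therefore $\R g\subset\Gamma$.

Fix $\tau\in(0,1)$. There are finitely many $u_j\in\V\cap D(\M)^n$, convex weights $\theta_j$, and $h\in\V$ such that
\[
f=\sum_j\theta_jX(u_j)+h\qquad\text{satisfies}\qquad\|f-g/\tau\|\leqslant1 .
\]
Divide $(0,\tau)$ into $N$ equal intervals, and consider a step function equal to $u_j$ on a fraction $\theta_j$ of each of them. Modify it on a set of measure at most $1/N$, so as to obtain functions $u^N\in\mathcal C_c^\infty((0,\tau);\operatorname{span}\{u_j\})$ bounded uniformly in $N$. Then $f^N=X(u^N)+h$ tends weakly to the constant $f$ in $L^2(0,\tau;\HH)$. By \eqref{compact}, $S*f^N\to S*f$ uniformly. Note that $\|S*f\|\leqslant\|g\|+1$ on $[0,\tau]$.

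The function $\partial_tu^N+h$ takes values in $\V$. Put $Z^N=Y(\cdot\,;0,\partial_tu^N+h)-u^N$. By Lemma \ref{virtual}, $Z^N(\tau)\in\mathcal R_\tau(0)$. Moreover $Z^N(0)=0$ and
\[
\partial_tZ^N=\D\M Z^N+\big[F(Z^N+u^N)-F(u^N)\big]+f^N .
\]
The bracket has norm at most $L\|Z^N\|$, however large the $u_j$ are. Hence $\sup\|Z^N\|\leqslant e^L\sup\|S*f^N\|$, and
\[
\limsup_{N\to\infty}\Big\|Z^N(\tau)-\frac1\tau\int_0^\tau S(t)g\,dt\Big\|\leqslant\tau+L\tau e^L(\|g\|+1).
\]
Letting $\tau\to0$ shows that $g$ is a jump.
\end{proof}

\subsection{Barriers when the even part of $F$ is bounded}
Because of the matrix $\D$, we have to work with elements of $\V$ whose components are tied by differential relations. Let $\mathscr D$ be the space of functions in $\bigcap_kD(\M^k)$ with compact support in $\omega$. The following lemma is an elementary relative of Alberti's Lusin-type theorem \cite{Alb}. It says that convergence in measure does not see such relations.

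\begin{lemma}\label{lusin}
Let $I\subset\omega$ be a compact interval and let $c_0,\dots,c_{N-1}\in\R$. There are $\phi_\nu\in\mathscr D$ such that $(-\M)^k\phi_\nu\to c_k\one_I$ in measure on $(0,1)$, for $0\leqslant k<N$.
\end{lemma}

\begin{proof}
Regard $\M^N\phi=f$ as a first order system with continuous coefficients on $(0,1)$, with unknowns $\M^k\phi$ and $a(\M^k\phi)_x$, $k<N$. Its solutions for $f=0$, with no boundary condition, form a space $\mathcal N$ of dimension $2N$.

Let $I'\Subset(0,1)$ be an interval and $f\in L^2(I')$. The solution that vanishes to the left of $I'$ coincides to the right of $I'$ with an element $h_f\in\mathcal N$. If $h_f=0$, integration by parts shows that $f\perp\mathcal N$. So the kernel of $f\mapsto h_f$ has codimension at least $2N$, and this map is onto. Consequently, any $h\in\mathcal N$ agrees on a given compact interval with an element of $D(\M^N)$ supported in an arbitrarily small neighbourhood of that interval.

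Divide $I$ into $\nu$ equal cells, and shrink each cell about its midpoint by the factor $1-1/\nu$. On each shrunken cell take the element $h\in\mathcal N$ that satisfies $(-\M)^kh=c_k$ and $(\M^kh)_x=0$ at the midpoint, for $k<N$. Cut it off inside the original cell as above. The sum of these functions lies in $D(\M^N)$, is supported in $I$, and has the required convergence as $\nu\to\infty$.

Finally, apply $\int\zeta(t)\cos(\varepsilon t\sqrt{-\M})\,dt$, where $\zeta\in\mathcal C_c^\infty(\R)$ and $\int\zeta=1$. These operators commute with $\M$, map $L^2$ into $\bigcap_kD(\M^k)$, and tend strongly to the identity as $\varepsilon\to0$. By \eqref{speed} they enlarge supports by $O(\varepsilon)$. It remains to take $\varepsilon=\varepsilon_\nu$ small enough.
\end{proof}

For a subspace $U\subset\R^n$, define the subspace
\[
\mathscr L(U)=\{\ell\in\ker B^*:\ \ell\cdot F\text{ is, on $U$, the sum of a linear and a bounded function}\}.
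\]
We identify $\R[\lambda]^n$ with the space of polynomials $P=\sum_kP_k\lambda^k$, $P_k\in\R^n$, and write $P(-\M)\phi=\sum_kP_k(-\M)^k\phi$. A submodule $\mathcal P\subset\R[\lambda]^n$ is \emph{admissible} if $P(-\M)\phi\in\V$ for all $P\in\mathcal P$ and $\phi\in\mathscr D$.

\begin{proposition}\label{linear}
Assume that $F(y)+F(-y)$ is bounded. Let $\mathcal P$ be admissible, and let $U$ be the span of the coefficients of its elements. Then every barrier $\psi$ satisfies $\psi(x)\in\mathscr L(U)$ for almost every $x\in\omega$.
\end{proposition}

\begin{proof}
Let $\mathcal U\subset\V\cap D(\M)^n$ be the span of the functions $P(-\M)\phi$, with $P\in\mathcal P$ and $\phi\in\mathscr D$. On $\mathcal U$, the quantity $\langle\psi,X(u)\rangle$ is bounded below and $\langle\psi,X(u)+X(-u)\rangle$ is bounded. Hence $\langle\psi,X(u)\rangle$ is bounded.

Put $\Theta(y,z)=F(y+z)-F(y)-F(z)$. The linear part of $X$ cancels in $X(u+u')-X(u)-X(u')$, so
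\begin{equation}\label{cauchy}
\Big|\int_0^1\psi\cdot\Theta(u,u')\,dx\Big|\leqslant C_\psi\qquad\forall u,u'\in\mathcal U.
\end{equation}
Note also that $|\Theta(y,z)|\leqslant2L\min(|y|,|z|)$.

Let $y,z\in U$, and let $I\subset\omega$ be a compact interval. The vectors $y$ and $z$ are linear combinations of coefficients of elements of $\mathcal P$. By Lemma \ref{lusin}, $y\one_I$ and $z\one_I$ are therefore almost everywhere limits of sequences in $\mathcal U$. In \eqref{cauchy}, first fix $u'$ and let $u\to y\one_I$; the integrand is dominated by $2L|\psi||u'|$. Then let $u'\to z\one_I$; the integrand is now dominated by $2L|\psi||y|$. With $\ell_I=\int_I\psi$, we obtain
\[
|\ell_I\cdot\Theta(y,z)|\leqslant C_\psi\qquad\forall y,z\in U.
\]
By Hyers' theorem \cite{Hy}, a continuous function $f$ on $U$ for which $f(y+z)-f(y)-f(z)$ is bounded differs from a linear function by a bounded one. Also $B^*\ell_I=0$, since $\psi\perp L^2(\omega;\Ran B)$. Thus $\ell_I\in\mathscr L(U)$ for every $I$, and Lebesgue's differentiation theorem ends the proof.
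\end{proof}

\subsection{A fixed point argument}
Once $\V$ contains all the directions in which $F$ departs unboundedly from a linear map, linearization becomes possible.

\begin{proposition}\label{fixed}
Assume \eqref{J}. Let $\Pi$ be the orthogonal projection onto a subspace $E\subset\R^n$ with $L^2(\omega;E)\subset\V$. Suppose that, for some matrix $A$, the map $(I-\Pi)(F(y)-Ay)$ is bounded on $\R^n$ and $\rank[\lambda_i\D-A|\Pi]=n$ for all $i$. Then \eqref{syst} is approximately controllable at every time.
\end{proposition}

\begin{proof}
\textbf{Step 1: linear systems.}
Put $\mathcal A=\D\M+A$. Let $G$ be a bounded measurable matrix function on $Q$ with $\Pi G=G$, and let $\beta\in L^\infty(Q)^n$. We claim that
\begin{equation}\label{lin}
\partial_tY=\mathcal AY+GY+\beta+h,\qquad Y(0)=Y_0,\qquad h\in L^2(0,T;L^2(\omega;E)),
\end{equation}
is approximately controllable. By duality, we must show that a solution $\varphi\in\mathcal C([0,T];\HH)$ of
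\begin{equation}\label{adj}
-\partial_t\varphi=\mathcal A^*\varphi+G^*\Pi\varphi,\qquad\mathcal A^*=\D^*\M+A^*,
\end{equation}
with $\mathbf C\varphi=0$, vanishes if $\Pi\varphi=0$ in $(0,T)\times\omega$.

For an open interval $I$, let $\mathcal Z(I)$ be the space of functions $f$ such that $\M^kf\in H^2_{\rm loc}(I)^n$ and $\Pi(\mathcal A^*)^kf=0$ for all $k\geqslant0$. No boundary condition is imposed. Put $\mathbf K(\lambda)=[\lambda\D-A|\Pi]$ and $p=\det(\mathbf K\mathbf K^*)$, a nonzero polynomial. If $f\in\mathcal Z(I)$, then $\mathbf K^*(-\M)f=0$. Multiplying by $\operatorname{adj}(\mathbf K\mathbf K^*)\mathbf K$, we get the ordinary differential equation
\[
p(-\M)f=0 .
\]
So $\mathcal Z(\omega)$ has finite dimension, and each $f\in\mathcal Z(\omega)$ extends uniquely to a solution of this equation on $(0,1)$. By uniqueness, the extension commutes with $\mathcal A^*$ and $\Pi$. In particular it lies in $\mathcal Z((0,1))$.

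For $\eta\in\mathcal C_c^\infty(0,T)$ let $\varphi_\eta=\int\eta\varphi\,dt$. On $\omega$ we have $\Pi\varphi_\eta=0$ and $\mathcal A^*\varphi_\eta=\varphi_{\eta'}$. Since $\D$ is invertible, induction gives $\varphi_\eta|_\omega\in\mathcal Z(\omega)$. Hence $\varphi(t)|_\omega\in\mathcal Z(\omega)$ for all $t$, and it solves $-\partial_t\varphi=\mathcal A^*\varphi$ in this space. Its extension $\varphi^0$ satisfies $-\partial_t\varphi^0=\mathcal A^*\varphi^0$ and $\Pi\varphi^0=0$ in $Q$, and therefore satisfies \eqref{adj} there.

Proposition \ref{uc}, applied to $\varphi-\varphi^0$, gives $\varphi=\varphi^0$. Thus $\Pi\varphi=0$ in all of $Q$. The Fourier coefficients of $\varphi$ now satisfy $\varphi_i'=(\lambda_i\D-A)^*\varphi_i$ and $\Pi\varphi_i=0$. They vanish by the rank condition, which proves the claim.

\textbf{Step 2: the nonlinear system.}
We follow the fixed point and penalization methods of \cite{FPZ,FZ}. Write
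\[
F(y)=Ay+G(y)y+\beta(y),\qquad G(y)=\frac{\Pi(F(y)-Ay)\,y^*}{1+|y|^2}.
\]
The maps $G$ and $\beta$ are continuous and bounded, and $\Pi G=G$. We use the following consequence of \eqref{compact} and uniqueness:
\begin{itemize}
\item[$(*)$] if in \eqref{lin} the coefficients $G,\beta$ converge weakly-$*$ in $L^\infty$ and $h$ converges weakly, then the solutions converge in $\mathcal C([0,T];\HH)$ to the solution of the limit system.
\end{itemize}

Fix $Y_0,Y_1\in\HH$ and $\varepsilon>0$. For $Z\in L^2(Q)^n$, let $Y^{Z,h}$ solve \eqref{lin} with coefficients $G(Z)$ and $\beta(Z)$. Let $h_Z$ be the unique minimizer of
\[
\varepsilon\|h\|_{L^2(Q)^n}^2+\|Y^{Z,h}(T)-Y_1\|^2 .
\]
Comparison with $h=0$ bounds $h_Z$ independently of $Z$. So the map $Z\mapsto Y^{Z,h_Z}$ has relatively compact range in $L^2(Q)^n$. It is continuous: if $Z_k\to Z$, then by $(*)$ every weak limit of $h_{Z_k}$ is a minimizer for $Z$. Schauder's theorem gives a fixed point $Z_\varepsilon$. It solves the nonlinear equation with a source in $L^2(0,T;\V)$, so $Z_\varepsilon(T)\in\mathcal R_T(Y_0)$ by Lemma \ref{virtual}.

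Along a sequence $\varepsilon\to0$, the coefficients $G(Z_\varepsilon)$ and $\beta(Z_\varepsilon)$ converge weakly-$*$. Step 1 applies to their limits. Given $\delta>0$, choose $h$ that steers the limit system to within $\delta$ of $Y_1$. By minimality and $(*)$,
\[
\limsup\|Z_\varepsilon(T)-Y_1\|^2\leqslant\lim\Big(\varepsilon\|h\|^2_{L^2(Q)^n}+\|Y^{Z_\varepsilon,h}(T)-Y_1\|^2\Big)\leqslant\delta^2 .
\]
Hence $Y_1\in\mathcal R_T(Y_0)$.
\end{proof}

\subsection{Small data}
The last tool is a linear test. Its proof combines the iteration of Lebeau and Robbiano \cite{LR}, as used for systems in \cite{LiZ}, with the idea of the source term method \cite{LTT}.

\begin{proposition}\label{local}
Assume \eqref{origin}. For every $T>0$, all sufficiently small $Y_0\in\HH$ can be steered exactly to $0$ at time $T$.
\end{proposition}

\begin{proof}
Let $\Lambda\geqslant1$ and $\lambda_i\leqslant\Lambda$, and put $\mathbf K_i=[\lambda_i\D-A_0|B]$. The numbers $\det\mathbf K_i\mathbf K_i^*$ are the values of a fixed polynomial at the $\lambda_i$. They are positive, so their infimum is positive. As in \cite[Proposition 4.1]{AFM}, this gives $|\xi|\leqslant C\Lambda^C|\mathbf K_i^*\xi|$ for $\xi\in\R^n$.

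Let $f(t)=B^*e^{t(\lambda_i\D-A_0)^*}\xi$. By the Cayley--Hamilton theorem, $s\mapsto f(s/\Lambda)$ solves a monic differential equation of order $n$, whose constant coefficients are bounded independently of $i$ and $\Lambda$. By compactness, its Cauchy data at $0$ are bounded by $C$ times its $L^2(0,1)$ norm. Hence $|\xi|^2\leqslant C\Lambda^C\int_0^{1/\Lambda}|f|^2dt$. We sum over $i$ and use Proposition \ref{spectral}. This gives
\[
\|\varphi(0)\|^2\leqslant e^{C\sqrt\Lambda}\int_0^{1/\Lambda}\!\!\int_\omega|B^*\varphi|^2\,dx\,dt
\]
for the solutions of $-\partial_t\varphi=(\D^*\M+A_0^*)\varphi$ that contain only modes $\lambda_i\leqslant\Lambda$. By duality, there is a control $v$ supported in $0\leqslant t\leqslant1/\Lambda$, with $\|v\|_{L^2}\leqslant e^{C\sqrt\Lambda}\|Y_0\|$, that cancels these modes of the solution of
\[
\partial_t\overline Y=(\D\M+A_0)\overline Y+Bv\one_\omega,\qquad\overline Y(0)=Y_0,
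\]
for all $t\geqslant1/\Lambda$.

Suppose that $\|Y_0\|\leqslant e^{-R}$ with $R$ large. Take $\Lambda=R^{3/2}$ and $\tau=\Lambda^{-1}+R^{-1/4}$. The energy estimate and the decay of the remaining modes give
\[
\|v\|_{L^2}+\|\overline Y\|_{L^2(0,\tau;(H^1_a)^n)}\leqslant e^{CR^{3/4}-R},\qquad\|\overline Y(\tau)\|\leqslant e^{CR^{3/4}-\alpha_0R^{5/4}}.
\]
Fix $0<\theta\leqslant\min(\alpha,1)$ with $2+2\theta\leqslant p_0$. Then $|F(y)-A_0y|\leqslant C|y|^{1+\theta}$ on all of $\R^n$. Let $Y$ solve \eqref{syst} with the same control. By Gronwall's lemma and \eqref{embed},
\[
\|Y(\tau)-\overline Y(\tau)\|\leqslant C\int_0^\tau\|\overline Y\|_{L^{2+2\theta}}^{1+\theta}\,dt\leqslant e^{CR^{3/4}-(1+\theta)R}.
\]
Hence $\|Y(\tau)\|\leqslant e^{-(1+\theta/2)R}$ for large $R$.

Repeat this step with $R_j=(1+\theta/2)^jR$. The norms of the controls are summable. The total time is $O(R^{-1/4})$, which is less than $T$ if $R$ is large. The solution is continuous in $\HH$, so it vanishes at the limit time. We take $v=0$ afterwards.
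\end{proof}

\section{Proof of the main results}\label{sec:main}

Property (ii) follows from (i), and also from null controllability at every time. Conversely, assume (ii) and \eqref{origin}. We can then make $Y(T/2)$ as small as we wish and apply Proposition \ref{local} on $(T/2,T)$. So only the statements about approximate controllability remain to be proved.

We first construct $(A_\infty,B_\infty)$. For a subspace $E\subset\R^n$, let $E[\lambda]$ be the module of polynomials with coefficients in $E$. Start from $\mathcal P_0=(\Ran B)[\lambda]$. Given $\mathcal P_j$, let $U_j$ be the span of the coefficients of its elements, and let $E_j=\mathscr L(U_j)^\perp$. Choose a matrix $\widehat A_j$ such that
\begin{equation}\label{Aj}
\ell\cdot(F(y)-\widehat A_jy)\ \text{ is bounded on $U_j$, for each }\ell\in\mathscr L(U_j).
\end{equation}
For this it suffices to prescribe $\widehat A_j^*$ on a basis of $\mathscr L(U_j)$. Then set
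\[
\mathcal P_{j+1}=\mathcal P_j+E_j[\lambda]+(\lambda\D-\widehat A_j)\mathcal P_j .
\]
The module $\R[\lambda]^n$ is Noetherian, so $\mathcal P_{r+1}=\mathcal P_r$ for some $r$. Put $A_\infty=\widehat A_r$, and let $B_\infty$ be the orthogonal projection onto $E_r$. We have $\Ran B\subset E_r$. The polynomials $(\lambda\D-A_\infty)^ke$, $e\in E_r$, belong to $\mathcal P_r$, so their values lie in $U_r$. By \eqref{Aj}, $(A_\infty,B_\infty)$ is a linear envelope.

\begin{proof}[Proof of Theorem \ref{th1}]
We have just seen that (iii) implies (iv).

\textbf{Step 1: (iv) implies (i).}
We may assume that $\omega$ is an interval with $\overline\omega\subset(0,1)$. The module $\mathcal P_0$ is admissible. Suppose that $\mathcal P_j$ is admissible. By Proposition \ref{linear}, on $\omega$ every barrier takes values in $\mathscr L(U_j)=E_j^\perp$. Proposition \ref{barrier} then gives
\begin{equation}\label{Ej}
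L^2(\omega;E_j)\subset\V .
\end{equation}
Let $u=P(-\M)\phi$ with $P\in\mathcal P_j$ and $\phi\in\mathscr D$. It is supported in $\omega$ and takes values in $U_j$. For a barrier $\psi$, property \eqref{Aj} gives
\[
\langle\psi,X(su)\rangle=s\,\langle\psi,\D\M u+\widehat A_ju\rangle+O(1),\qquad s\in\R .
\]
The left side is bounded below, so the coefficient of $s$ vanishes. By Proposition \ref{barrier} again, $\D\M u+\widehat A_ju\in\V$. Together with \eqref{Ej}, this shows that $\mathcal P_{j+1}$ is admissible.

By induction, \eqref{Ej} holds for $j=r$. Condition (iv) forces $U_r=\R^n$, so $(I-B_\infty)(F(y)-A_\infty y)$ is bounded on $\R^n$. Proposition \ref{fixed} now gives (i).

\textbf{Step 2: (ii) implies (iii).}
Let $(A,\widetilde B)$ be an envelope for which the rank condition fails at some $\lambda_i$. Put $\mathcal A=\D\M+A$ and
\[
\mathcal W=\Big\{Y\in\HH:\ \int_0^1Y\mathbf w_i\,dx\in\Ran[\lambda_i\D-A|\widetilde B]\ \text{ for all }i\Big\}.
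\]
This is a proper closed subspace of $\HH$. It is invariant under $e^{t\mathcal A}$ and contains $L^2(0,1;\Ran\widetilde B)$. Let $\mathsf P$ be the orthogonal projection onto $\mathcal W^\perp$.

The elements of $\mathcal W$ take values in $\sum_\lambda\Ran[\lambda\D-A|\widetilde B]$. By the definition of an envelope, $\mathsf P(F(Y)-AY)$ is therefore bounded on $\mathcal W$. Since $F$ is Lipschitz,
\[
\|\mathsf P(F(Y)-AY)\|\leqslant C(1+\|\mathsf PY\|)\qquad\forall Y\in\HH .
\]
We have $\mathsf Pe^{t\mathcal A}=\mathsf Pe^{t\mathcal A}\mathsf P$ and $\mathsf P(Bv\one_\omega)=0$. So every solution of \eqref{syst} satisfies
\[
\mathsf PY(t)=\mathsf Pe^{t\mathcal A}Y_0+\int_0^t\mathsf Pe^{(t-s)\mathcal A}\,\mathsf P\big(F(Y(s))-AY(s)\big)\,ds .
\]
By Gronwall's lemma, $\|\mathsf PY(t)\|\leqslant C_T(1+\|Y_0\|)$ on $[0,T]$, whatever the control. This excludes approximate controllability at any time.

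Now fix a unit vector $Y_0\in\mathcal W^\perp$. For $T\leqslant1$ the same formula gives $\|\mathsf PY(T)\|\geqslant\|\mathsf Pe^{T\mathcal A}Y_0\|-CT$. The right side exceeds $1/2$ for small $T$, so (ii) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\textbf{Step 1: $V_n=\R^n$ implies (i).}
We again shrink $\omega$ to an interval with $\overline\omega\subset(0,1)$, and show by induction that $L^2(\omega;V_j)\subset\V$. This holds for $j=0$. Assume it for some $j$, and let $\psi$ be a barrier. Then $\psi(x)\in V_j^\perp$ for almost every $x\in\omega$.

For $u\in\mathcal C_c^\infty(\omega;V_j)$ we have $\D\M u\in L^2(\omega;V_j)$, so $\langle\psi,X(u)\rangle=\int_\omega\psi\cdot F(u)$. By density, this integral is bounded below on all of $L^2(\omega;V_j)$. Take $u=y\one_O$, with $y\in V_j$ and $O\subset\omega$ measurable. We find that $\ell=\int_O\psi$ satisfies $\inf_{V_j}\ell\cdot F>-\infty$. By \eqref{flag}, $\ell\perp V_{j+1}$. As $O$ is arbitrary, $\psi\perp L^2(\omega;V_{j+1})$. Proposition \ref{barrier} completes the induction.

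If $V_n=\R^n$, we conclude by Proposition \ref{fixed} with $\Pi=I$ and $A=0$.

\textbf{Step 2: (ii) implies $V_n=\R^n$.}
Suppose that $V=V_n\neq\R^n$. Since $V_{n+1}=V$, the space $V^\perp$ has a basis $\ell_1,\dots,\ell_q$ such that $\ell_k\cdot F\geqslant-C_0$ on $V$. Let $\Pi_V$ be the orthogonal projection onto $V$. For a solution $Y$ of \eqref{syst}, put $W_k=\ell_k\cdot Y$ and $f_k=\ell_k\cdot F(\Pi_VY)+C_0$. Since $|Y-\Pi_VY|\leqslant C|W|$, we have
\[
\partial_tW=\overline\D\M W+f+\varrho,\qquad f_k\geqslant0,\qquad|\varrho|\leqslant C(1+|W|),
\]
where $\overline\D$ is the matrix induced by $\D$ on $\R^n/V$. The control does not appear.

By positivity, $\int|e^{t\M}g|\,\mathbf w_1\leqslant\int|g|\,\mathbf w_1$. The matrix $\overline\D$ is diagonalizable with positive eigenvalues, so $e^{t\overline\D\M}$ is uniformly bounded for the norm of $L^1(\mathbf w_1dx)^q$. For $T\leqslant1$, set
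\[
\mathsf n(t)=\sum_k\int_0^1|W_k|\,\mathbf w_1\,dx,\qquad\mathsf m(t)=\sum_k\int_0^1W_k\,\mathbf w_1\,dx,\qquad\mathsf f=\sum_k\iint_Qf_k\,\mathbf w_1\,dx\,dt\geqslant0 .
\]
Duhamel's formula and Gronwall's lemma give $\mathsf n(t)\leqslant C(1+\mathsf n(0)+\mathsf f)$. Testing the equation with $\mathbf w_1$, we get
\[
\mathsf m(T)\geqslant\mathsf m(0)+\mathsf f-C\int_0^T(1+\mathsf n)\,dt\geqslant\mathsf m(0)+\mathsf f-C_1T\big(1+\mathsf n(0)+\mathsf f\big),
\]
with $C_1$ independent of $T$, $Y_0$ and $v$. Choose $Y_0$ such that all $W_k(0)\geqslant0$ and $\mathsf m(0)=\mathsf n(0)=3$. If $C_1T\leqslant1/2$, then $\mathsf m(T)\geqslant1$ for every control. So (ii) fails.

\textbf{Step 3: the Laplacian.}
Let $\M$ be the Dirichlet Laplacian of a smooth, bounded, connected open set. Section 4.2 was not used in Steps 1 and 2, and the dimension entered in only three places.

First, the embedding in \eqref{embed} is now Sobolev's. Second, the inequality of Proposition \ref{spectral} holds, with the same statement, for any nonempty open $\omega$; see \cite{LR,LZ}. Third, we need Step 1 of the proof of Proposition \ref{fixed} with $\Pi=I$. By \cite[Theorem 1.1]{FGT}, if $\D$ is coercive and satisfies \eqref{J}, then $\partial_tY=\D\Delta Y+GY+h\one_\omega$ is null controllable on every time interval, for every bounded matrix function $G$. Applied on $(t,T)$, this shows that an adjoint solution vanishing on $(0,T)\times\omega$ vanishes at each time $t<T$. The rest of the proof is unchanged.
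\end{proof}

\section{Dependence on the control region}

System \eqref{example} has the form \eqref{syst} with $\D=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $B=e_1$. The matrix $\D$ is coercive and satisfies \eqref{J}. Condition \eqref{origin} holds exactly when $\mu$ is not an eigenvalue of $-\M$.

\begin{proof}[Proof of Theorem \ref{th3}]
\textbf{Step 1: proof of (a).}
Let $(\psi_1,\psi)$ be a barrier. Then $\psi_1=0$ on $\omega$. In the definition of a barrier take $u=(s\phi,0)$ with $\phi\in\mathcal C_c^2(\omega)$, divide by $s$, and let $s\to+\infty$. This gives
\begin{equation}\label{super}
\int_\omega\psi\,(\M\phi+\mu\phi+\kappa|\phi|)\,dx\geqslant0 .
\end{equation}
Adding the inequalities for $\phi$ and $-\phi$ shows that $\psi\geqslant0$ on $\omega$.

Let $\omega'\Subset\omega$ be an interval with $\lambda_{\omega'}<\mu-\kappa$; such intervals exhaust $\omega$. Let $e\geqslant0$ be the first Dirichlet eigenfunction on $\omega'$, extended by zero. Choose smooth convex functions $\gamma_k$ on $[0,\infty)$ that vanish near $0$, satisfy $0\leqslant\gamma_k'\leqslant1$, and tend uniformly to the identity. Then $\gamma_k(e)\in\mathcal C^2_c(\omega)$, and
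\[
\M(\gamma_k(e))=\gamma_k'(e)\M e+a\gamma_k''(e)e_x^2\geqslant-\lambda_{\omega'}e .
\]
Taking $\phi=-\gamma_k(e)$ in \eqref{super} and letting $k\to\infty$, we obtain $(\lambda_{\omega'}-\mu+\kappa)\int\psi e\geqslant0$. Hence $\psi=0$ on $\omega'$.

Thus every barrier vanishes on $\omega$, and $L^2(\omega;\R^2)\subset\V$ by Proposition \ref{barrier}. Proposition \ref{fixed}, with $\Pi=I$, gives approximate controllability at every time. If $\mu$ is not an eigenvalue, Proposition \ref{local} then gives null controllability.

\textbf{Step 2: proof of (b).}
Choose $\nu<\lambda_\omega$ with $|\nu-\mu|<\kappa$. By Sturm's theory, the equation $-\M e=\nu e$ has a solution that is positive on the closure of some interval $\omega_1$ with $\omega\Subset\omega_1\Subset(0,1)$. Let $\psi_*\in\mathcal C^2_c(0,1)$ be nonnegative and equal to $e$ on $\omega_1$. Let $\chi\in\mathcal C_c^\infty(\omega_1)$ be equal to $1$ on $\omega$. Define
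\[
\psi(t)=e^{(T-t)\M}\psi_*\geqslant0,\qquad r=\M\psi+\nu\psi,\qquad\varphi=(1-\chi)(T-t)\,r .
\]
Then $\varphi$ vanishes on $(0,T)\times\omega$ and at $t=T$. Since $\partial_tr+\M r=0$, we have
\begin{equation}\label{Xi}
\Xi:=\partial_t\varphi+\M\varphi+\M\psi+\mu\psi=(\mu-\nu)\psi+\chi r-(T-t)[\M,\chi]r .
\end{equation}

The function $r(T)$ does not depend on $T$, and it vanishes on $\omega_1$. By \eqref{speed} and the formula
\[
e^{s\M}=(4\pi s)^{-1/2}\int_\R e^{-\sigma^2/4s}\cos(\sigma\sqrt{-\M})\,d\sigma,
\]
both $r(t)$ and $\M r(t)$ tend to $0$ in $L^2_{\rm loc}(\omega_1)$ as $T-t\to0$. So, as $T\to0$, the functions $r$ and $r_x$ tend to $0$ uniformly on $[0,T]\times\supp\chi$. On this set $\psi$ stays bounded below by a positive constant. Outside it, the last two terms of \eqref{Xi} vanish. Therefore $|\Xi|\leqslant\kappa\psi$ in $Q$ when $T$ is small.

For such $T$, every solution of \eqref{example} satisfies
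\[
\frac d{dt}\int_0^1(\varphi y+\psi z)\,dx=\int_0^1\Big(\Xi y+\kappa\psi\big(\sqrt{1+y^2}-1\big)\Big)dx\geqslant-\kappa\int_0^1\psi\,dx .
\]
Take $y(0)=0$ and $z(0)\equiv R$. If the constant $R$ is large enough, then for every control
\[
\int_0^1\psi_*z(T)\,dx\geqslant R\int_0^1\psi(0)\,dx-\kappa\iint_Q\psi\,dx\,dt\geqslant1 .
\]
So \eqref{example} is not approximately null controllable at time $T$.
\end{proof}

\end{document}
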